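# Exact Threshold for Vanishing Bit-Error Probability of Regular LDPC Codes on Symmetric Classical-Quantum Channels: Proof by Operator Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random $(l,r)$-regular low-density parity-check codes, $3\le l<r$, on binary-input symmetric channels whose outputs are finite-dimensional quantum states. The binary symmetric and erasure channels are special cases. Consider a family of such channels that is ordered by degradation and has a strictly increasing Bhattacharyya parameter. We locate the exact threshold below which the bit-error probability of the sampling decoder, here the square-root measurement, tends to zero in mean. Above this threshold no decoder has vanishing bit-error probability. The threshold comes from a formula for the conditional entropy as a supremum of the Bethe entropy over fixed points of density evolution. The output states may be mixed and need not commute, and the check degree may be odd. Since no posterior distribution is available in general, the proof works with a series of operator moments, which we show to factorize.

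## I. Introduction

Low-density parity-check (LDPC) codes go back to Gallager [1]. Density evolution describes their performance under belief propagation on classical channels [2]. Optimal decoding is harder to analyze, because the estimate of one bit depends on the whole graph.

Vuffray and Misiakiewicz [3] used loop calculus to prove that the bit-error probability of the sampling decoder vanishes for regular codes on the binary symmetric channel (BSC) and the binary erasure channel (BEC), up to a certain noise level. That level is not tight. For the $(3,6)$ ensemble on the BSC they report about $0.068$, against a maximum a posteriori (MAP) threshold of about $0.101$. They leave tight thresholds and more general channels as open directions.

Work on the exact threshold has mostly concerned the conditional entropy. Interpolation bounds it from below by a Bethe expression [4], [5]. The closest result to ours is that of Giurgiu, Macris and Urbanke [6]. For classical symmetric channels and even check degree, they showed that spatial coupling preserves the entropy. Combined with threshold saturation [7], [8], this identifies the MAP threshold. A Bethe formula for general classical factor graphs is proved in [9] under a convexity hypothesis.

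Much less is known when the receiver obtains quantum states, as in optical communication. For pure output states, belief propagation with quantum messages is optimal on trees [10], [11]. The entropy in that case can also be reduced by duality [12] to a classical problem treated in [9]. For mixed states, Brandsen, Mandal and Pfister [13] analyze a message-passing decoder that is in general suboptimal. We know of no earlier determination of the optimal threshold of regular codes for general noncommuting mixed outputs.

In this paper we determine that threshold for all degrees $3\le l<r$ and all symmetric channels with finite-dimensional output. In particular the theorems of [3] hold up to the optimal noise level, on a much larger class of channels.

We compare the code with a coupled code, as in [6], [14], and we use the area argument of [15] and the shift argument of [8]. Our comparison rests on the rotational symmetry of a ring instead of convexity. It requires two randomly chosen bits to be seen asymptotically through independent channels. Classically, such statements follow from revealing a few bits [16] and from concentration of a perturbed free entropy [17]. Our main technical step, Lemma 8, proves this independence for quantum observations. It borrows from Petz's resolvent treatment of equality in data processing [18] (see also [19]), and from the concentration of Lipschitz observables [20].

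Section II states the theorems. Section III develops the Bethe functional and the moment series. Section IV carries out the interpolation and proves the theorems. Section V lists open questions.

## II. Main Results

### A. Regular LDPC codes on symmetric classical-quantum channels

Fix $3\le l<r$. The graph $\Gamma$ is uniform among simple bipartite graphs with $n$ variable nodes of degree $l$ and $nl/r$ check nodes of degree $r$. The transmitted word $X\in\{0,1\}^n$ is a uniform codeword of $\Gamma$. Entropies are von Neumann entropies in nats, and $h_2$ is the binary entropy.

A *channel* $x$ is a pair of density matrices $x(0),x(1)$ on a finite-dimensional space, exchanged by conjugation with a unitary $U$ such that $U^2=1$. Diagonal matrices give the classical symmetric channels with finite output alphabet. We write $H(x)$ for the conditional entropy of a uniform input bit given the output. The Bhattacharyya parameter is
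$$B(x)=\big\|x(0)^{1/2}x(1)^{1/2}\big\|_1 .$$

When a codeword $c$ is sent over a channel $W$, the receiver holds a system $Q$ in the state $W(c)=\bigotimes_i W(c_i)$. The *sampling decoder* is the square-root measurement
$$\Pi_c=\Sigma^{-1/2}W(c)\Sigma^{-1/2},\qquad \Sigma=\sum_{c}W(c),$$
where $c$ runs over the codewords. Let $P^{\rm bit}_\Gamma$ be the expected fraction of wrong bits in its outcome, and $P^{\rm block}_\Gamma$ its block-error probability. On a classical channel this measurement samples from the posterior, so $P^{\rm bit}_\Gamma$ is the quantity studied in [3].

### B. Density evolution and the Bethe entropy

The variable-node and check-node operations are
$$(x\circledast y)(a)=x(a)\otimes y(a),\qquad (x\boxplus y)(a)=\tfrac12\sum_{a'\in\{0,1\}}x(a')\otimes y(a+a').$$
A convex combination of channels means their weighted direct sum, so the receiver knows which one was used. The useless and perfect channels are $\Delta_0$ and $\Delta_\infty$.

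The output dimension grows under density evolution, so we need limits of channels. Define the deficiency and the Le Cam distance by
$$\delta(x,y)=\inf_{\mathcal N}\max_a\|\mathcal N(y(a))-x(a)\|_1,\qquad d(x,y)=\max\{\delta(x,y),\delta(y,x)\},$$
where $\mathcal N$ runs over completely positive trace-preserving maps. Let $\mathcal X$ be the completion of the set of channels under $d$, with points at distance zero identified. We write $x\preceq y$ if $\delta(x,y)=0$, that is, if $x$ is a degraded version of $y$. The operations above and $H$ extend to $\mathcal X$ by Lemma 4.

A *fixed point* is a pair $(x,y)\in\mathcal X^2$ with
$$x=W\circledast y^{\circledast(l-1)},\qquad y=x^{\boxplus(r-1)}.$$
The largest Bethe entropy is
$$\phi^*(W)=\sup_{\text{fixed points}}\Big\{H(W\circledast y^{\circledast l})+\Big(l-\frac lr\Big)H(x^{\boxplus r})-lH(y)\Big\}.\tag{1}$$
The fixed point $(\Delta_\infty,\Delta_\infty)$ shows that $\phi^*(W)\ge0$.

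### C. Concentration of the bit-error probability

**Theorem 1 (Exact threshold).** *Let $3\le l<r$. Let $(W_p)_{0\le p\le p_{\max}}$ be symmetric channels with finite-dimensional outputs, such that $W_{p'}\preceq W_p$ and $B(W_{p'})>B(W_p)$ whenever $p<p'$. Put*
$$p^*=\sup\{p:\phi^*(W_p)=0\},\qquad \sup\emptyset=0 .$$

*(i) If $p<p^*$, then $\mathbb E_\Gamma P^{\rm bit}_\Gamma\to0$ and $\mathbb E_\Gamma P^{\rm block}_\Gamma\to0$ on $W_p$.*

*(ii) If $p>p^*$, the mean bit-error probability of every decoder has lower limit at least $h_2^{-1}(\phi^*(W_p))>0$.*

Theorem 1 is deduced from a formula that holds at every noise level.

**Theorem 2 (Conditional entropy).** *For $3\le l<r$ and every symmetric channel $W$ with finite-dimensional output,*
$$\lim_{n\to\infty}\mathbb E_\Gamma\Big|\frac1nH_\Gamma(X|Q)-\phi^*(W)\Big|=0 .$$

**Remark 3.** Sections III-B and IV-C can be carried out inside any closed subset of $\mathcal X$ that contains $W,\Delta_0,\Delta_\infty$ and is stable under $\circledast$, $\boxplus$ and convex combinations. The supremum (1) may therefore be restricted to such a subset. For the BSC and the BEC it reduces to classical density evolution. In these cases $p^*$ is the MAP threshold, and part (ii) shows that it is at least the threshold of [3].

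## III. Entropy, Bethe Functional and Moment Series

### A. Entropy and degradation

We use the following published results.

* **Strong subadditivity** [21]. The conditional mutual information $I(A;A'|A'')$ is nonnegative and does not increase when $A'$ is processed.
* **Continuity** [22]. For a bit $X$, the entropy $H(X|A)$ is uniformly continuous in the trace norm of the joint state. The modulus does not depend on $\dim A$.
* **Recovery** [23]. Given a state $\sigma$ and a map $\mathcal N$, there is a completely positive trace-preserving map $\mathcal R$ such that every state $\omega$ supported within the support of $\sigma$ satisfies
$$D(\omega\|\sigma)-D(\mathcal N\omega\|\mathcal N\sigma)\ge-2\ln\big\|\omega^{1/2}(\mathcal R\mathcal N\omega)^{1/2}\big\|_1 .$$
* **Square-root measurement** [24]. For a uniform bit sent over $x$, its error probability is at most $B(x)$.

Put $E(x,y)=H(x\circledast y)$, and extend $E$ bilinearly to formal differences.

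**Lemma 4.** *The operations $\circledast$, $\boxplus$ and convex combination extend continuously to $\mathcal X$ and preserve $\preceq$. The functions $H$ and $B$ are uniformly continuous and nonincreasing. Moreover,*
$$H(x\circledast y)+H(x\boxplus y)=H(x)+H(y),\tag{2}$$
$$d(x,x')^2\le8\,(H(x)-H(x'))\quad\text{if }x\preceq x',\tag{3}$$
$$E(x'-x,\;y'-y)\ge0\quad\text{if }x\preceq x',\ y\preceq y'.\tag{4}$$
*In particular, every monotone sequence in $\mathcal X$ converges.*

*Proof.* Each operation is nonexpansive for $\delta$ in each argument. Both $H$ and $B$ obey data processing and are continuous in trace norm, uniformly in the dimension. This proves the first two assertions.

If $x\preceq x'$ in $\mathcal X$, then $(x,x')$ is a limit of finite-dimensional pairs $(\mathcal N x'',x'')$. We can make $\mathcal Nx''$ symmetric by averaging $\mathcal N$ with its conjugate under the two symmetries. It is therefore enough to prove (2)–(4) in finite dimension.

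Identity (2) is the chain rule for two independent bits and their sum. For (3), apply recovery with $\sigma=(x'(0)+x'(1))/2$ and $\omega=x'(a)$. Each of the two relative entropies drops by at most $2(H(x)-H(x'))$. Then use $\|\omega-\omega'\|_1^2\le4(1-\|\omega^{1/2}\omega'^{1/2}\|_1^2)$.

For (4), let $A,C$ be outputs of $x,y$ with a common uniform input. Then
$$E(x,y)=H(x)+H(y)-\ln2+I(A;C).$$
Let $A',C'$ denote outputs of $x',y'$, and dilate the degradation of $A'$ to an isometry $A'\to AJ$. The left side of (4) equals $I(J;C'|A)-I(J;C|A)$, which is nonnegative. Finally, monotone sequences are Cauchy by (3). ∎

### B. The Bethe functional along a path

We deform the code with a parameter $s\in[0,2]$. On $[0,1]$ the edges are gradually added, and on $[1,2]$ their bits are gradually revealed. Set $t=\min(s,2-s)$, $\theta=\max(0,s-1)$ and
$$e_sx=tx+\theta\Delta_\infty+(1-t-\theta)\Delta_0 .$$
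The update maps are
$$\mathcal V_s(y)=W\circledast(e_sy)^{\circledast(l-1)},\qquad \mathcal C_s(x)=(e_sx)^{\boxplus(r-1)} .$$
They are nondecreasing in their argument and in $s$. Define
$$V_s(y)=\tfrac1lH\big(W\circledast(e_sy)^{\circledast l}\big),\qquad C_s(x)=H(e_sx)-\tfrac1rH\big((e_sx)^{\boxplus r}\big),$$
$$\Phi_s(x,y)=V_s(y)+C_s(x)-tE(x,y).$$
Let $\psi(s)$ be the supremum of $\Phi_s$ over the pairs with $x=\mathcal V_s(y)$ and $y=\mathcal C_s(x)$. We call these the fixed points at $s$. They exist, by monotone iteration from $\Delta_0$. Using (2),
$$\psi(0)=\tfrac1lH(W)+\tfrac{r-1}{r}\ln2,\qquad l\psi(1)=\phi^*(W),\qquad\psi(2)=0.\tag{5}$$

Along the segment $y_\xi=(1-\xi)y+\xi y'$, the derivative of $V_s$ is $tE(\mathcal V_s(y_\xi),y'-y)$. By (2), the analogous formula holds for $C_s$. Hence (4) gives, for comparable $y,y'$ and comparable $x,x'$ in either order,
$$V_s(y')-V_s(y)\ge tE(\mathcal V_s(y),y'-y),\qquad C_s(x')-C_s(x)\ge tE(x'-x,\mathcal C_s(x)).\tag{6}$$

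Put $G_s(x,y)=H(x\boxplus y)$ for $s<1$, and $G_s(x,y)=H(x\circledast y)$ for $s>1$.

**Lemma 5.** *The function $\psi$ is Lipschitz. Suppose it is differentiable at $s\notin\{0,1,2\}$. Along any sequence of fixed points at $s$ with $\Phi_s\to\psi(s)$, we have $\limsup G_s\le-\psi'(s)$.*

*Proof.* Let $s,s'$ both lie in $[0,1]$ or both in $[1,2]$, and let $(x,y)$ be a fixed point at $s$. Set $x^0=x$, $y^j=\mathcal C_{s'}(x^j)$ and $x^{j+1}=\mathcal V_{s'}(y^j)$. These sequences are monotone, so they converge to a fixed point at $s'$.

The value of $\Phi_{s'}$ does not decrease along
$$(x,y),\ (x^0,y^0),\ (x^1,y^0),\ (x^1,y^1),\ \dots$$
Indeed, by (6) and (4), the first increment is at least $t(s')E(\mathcal V_{s'}(y)-x,y^0-y)\ge0$. The later increments are nonnegative directly by (6). Thus $\psi(s')\ge\Phi_{s'}(x,y)$.

On each half of $[0,2]$, the map $s'\mapsto\Phi_{s'}(x,y)$ is a polynomial whose degree and coefficients are bounded in terms of $l,r$. This proves the Lipschitz property. By the fixed-point equations and (2), its derivative at $s'=s$ is $-G_s(x,y)$. If $\Phi_s(x,y)\ge\psi(s)-\varepsilon^2$, we obtain
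$$\psi(s-\varepsilon)\ge\psi(s)+\varepsilon G_s(x,y)-O(\varepsilon^2).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

Now take $w\ge2$ and $L=w^2$. Coupled density evolution on $\mathbb Z/L\mathbb Z$ is the recursion
$$y_i\leftarrow\mathcal C_s(\bar x_i),\quad x_i\leftarrow\mathcal V_s(\bar y_i),\qquad \bar x_i=\frac1w\sum_{j=0}^{w-1}x_{i-j},\quad\bar y_i=\frac1w\sum_{j=0}^{w-1}y_{i+j}.\tag{7}$$
We hold $x_i=\Delta_\infty$ on the *seed* $\{-w+1,\dots,0\}$ and start from $x_i=\Delta_0$ elsewhere. The iterates increase, so they converge.

**Lemma 6.** *For each $s$ and $w$ there is a fixed point $(x_\infty,y_\infty)$ at $s$ with $\Phi_s(x_\infty,y_\infty)\ge\psi(s)-1/w$, such that the limit of (7) satisfies $x_i\succeq x_\infty$ and $y_i\succeq y_\infty$ for all $i$.*

*Proof.* Choose a fixed point $(x^*,y^*)$ whose value is at least $\psi(s)-(1-\ln2)/w$. Run (7) on $\mathbb Z$, holding $x_i=x^*$ for $i\le0$ and starting from $\Delta_0$ for $i\ge1$. By induction the iterates increase in time, decrease in $i$, and stay below $(x^*,y^*)$.

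Let $(x_i,y_i)$ be the limiting profile. As $i\to\infty$ it converges to a fixed point $(x_\infty,y_\infty)$. A second induction shows that the periodically extended ring iterates of $x_i$ dominate those on $\mathbb Z$ for all $i\ge-w+1$. This gives the asserted domination.

It remains to bound the value of $(x_\infty,y_\infty)$. For every $i\in\mathbb Z$ we have $\mathcal V_s(\bar y_i)\preceq x_i$ and $\mathcal C_s(\bar x_i)=y_i$. By (6) and (4),
$$V_s(\bar y_{i+1})-V_s(\bar y_i)\ge tE(x_i,\bar y_{i+1}-\bar y_i),\qquad C_s(\bar x_{i+1})-C_s(\bar x_i)\ge tE(\bar x_{i+1}-\bar x_i,y_i).$$
Inequality (4) also gives, for every $y$,
$$0\le E(x_{i+1}-x_i,y)\le H(x_{i+1})-H(x_i),\tag{8}$$
and likewise with $x$ and $y$ exchanged. All the series below therefore converge absolutely.

Sum the two inequalities over $i$, and reindex the second right-hand side as $t\sum_iE(x_{i+1}-x_i,\bar y_i)$. Telescoping $E(x_i,\bar y_i)$ gives
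$$\Phi_s(x_\infty,y_\infty)-\Phi_s(x^*,y^*)\ge-\frac tw\sum_iE(x_{i+1}-x_i,\;y_{i+w}-y_i).$$
By (8) the right side is at least $-(\ln2)/w$. ∎

### C. The moment series

Write a finite-dimensional channel as $x(a)=\rho+(-1)^a\tau$, and put $T=\rho^{-1/2}\tau\rho^{-1/2}$. Powers of $\rho$ are taken on its support. The operator $T$ is Hermitian with $\|T\|\le1$. Classically it is the posterior magnetization.

For even $k\ge2$, let $Z_k$ be the set of $z\in\mathbb C^k$ with $z_j=1/k+it_j$, $t_j\in\mathbb R$ and $\sum_jt_j=0$. Define
$$m_z(\rho,A)=\operatorname{tr}\big(\rho^{z_1}A\,\rho^{z_2}A\cdots\rho^{z_k}A\big),\qquad m_z(x)=m_z(\rho,T).$$
Hölder's inequality gives $|m_z(x)|\le1$. Since $\boxplus$ tensorizes both $\rho$ and $\tau$,
$$m_z(x\boxplus y)=m_z(x)\,m_z(y).\tag{9}$$
Let $\mu_k$ be the finite complex measure $2\pi\prod_{j=1}^k(2\sin\pi z_j)^{-1}\,dt_1\cdots dt_{k-1}$ on $Z_k$. We call a channel *nonsingular* if both of its states are invertible.

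**Lemma 7.** *(a) Every finite-dimensional channel satisfies*
$$\ln2-H(x)=\sum_{k\ \rm even}\frac1k\int m_z(x)\,\mu_k(dz),\tag{10}$$
*and the $k$-th term has modulus at most $1/(k(k-1))$.*

*(b) For sequences $x_n,x_n'$ of finite-dimensional channels, the following are equivalent:*

1. *$m_z(x_n)-m_z(x_n')\to0$ for all even $k$ and all $z\in Z_k$;*
2. *$H(x_n\boxplus b)-H(x_n'\boxplus b)\to0$ for every nonsingular channel $b$.*

*Either condition implies $H(x_n)-H(x_n')\to0$.*

*Proof.* See Appendix A. ∎

## IV. Interpolation on a Ring

### A. The ring ensemble

Let $N=nl$. At each position of $\mathbb Z/L\mathbb Z$ place $n$ variable nodes with $l$ sockets each, and $N/r$ check nodes with $r$ sockets each. The sockets form $2L$ *classes* of size $N$, according to position and node type. Order each class uniformly at random, independently of the others. From now on a socket is named by its class and its index in this order.

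Each variable node carries a uniform bit, which is copied to its sockets and sent over $W$. Each check node carries a uniform word of even weight on its sockets. These choices are independent. In this section $X$ denotes all of them, and $X_u$ is the bit on socket $u$.

Given shifts $\kappa_1,\dots,\kappa_N$, *round* $\nu$ consists of $L$ edges. For each position $i$, it joins variable socket $\nu$ at position $i$ to check socket $\nu$ at position $i+\kappa_\nu$. An edge $uv$ discloses $X_u+X_v$. The data consist of the orderings, these sums and the channel outputs.

If all shifts are zero, we get $L$ independent copies of the configuration model of the $(l,r)$ ensemble. In that case the edge sums disclose exactly the syndrome of the variable bits. Together with those bits, they determine the check words. By symmetry of $W$, all cosets of a code have the same conditional entropy. The conditional entropy of $X$ per edge is therefore
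$$a_n=\frac1N\,\mathbb E\,H_\Gamma(\text{codeword}\mid Q),$$
with the expectation taken over the configuration model.

The *coupled ring* has $\kappa_\nu=\nu\bmod w$. We also define it for each $s\in[0,2]$. Independently, an edge discloses the sum with probability $t$, both bits with probability $\theta$, and nothing otherwise. The receiver knows which case occurs. Let $h_{n,w}(s)$ be the conditional entropy of $X$, divided by $LN$.

### B. Factorization and independence of the shifts

Fix $L$, and put $K=\lceil N^{2/3}\rceil$ and $M=\lceil N^{3/4}\rceil$. In a *partial system*, each round is of one of three prescribed kinds:

* it is present, with some shift;
* all $2L$ of its socket bits are revealed;
* it is *fresh*, and nothing about it is observed.

We require more than $K$ fresh rounds, and we denote the data by $D$. The model is invariant under rotation of the ring. It is also invariant under permutations of the fresh indices, separately in each class.

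Call the system *stable* if
$$I(X_u;X_S\mid D)\le N^{-1/24}$$
for every fresh socket $u$ and every set $S$ of other fresh sockets with at most $K$ members in each class.

Adding an admissible word to $X$ acts on $D$ by a unitary involution. Hence the maps $X_u\mapsto D$ are symmetric channels. By rotation invariance, all fresh variable sockets give the same channel $x$ up to equivalence. Similarly, all fresh check sockets give the same channel $y$.

**Lemma 8 (Factorization).** *Let $W$ be nonsingular. Uniformly over stable systems, fresh variable sockets $u$ and fresh check sockets $v$,*
$$H(X_u+X_v\mid D)=H(x\boxplus y)+o(1)\qquad(n\to\infty).$$

*Proof.* See Appendix B. ∎

**Lemma 9.** *For every finite-dimensional channel $W$ and every fixed $w$, $h_{n,w}(1)-a_n\to0$.*

*Proof.* If $Q_i$ is one channel output and $D'$ is the remaining data, then
$$H(X|Q_iD')=H(X_i|Q_iD')+H(X|X_iD').\tag{11}$$
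Replace the outputs one at a time by slightly depolarized ones. By (11) and continuity, both entropies per edge change little, uniformly in $n$. We may thus assume that $W$ is nonsingular.

Delete the last $3M$ rounds, and reveal the first $m$ of them, where $m$ is uniform in $\{1,\dots,M\}$. This changes the entropy by $O(M)=o(N)$. Now change the remaining shifts one at a time from $0$ to $\nu\bmod w$. It suffices to show that each change alters the entropy, averaged over $m$, by $o(1)$ uniformly in $\nu$.

Let $D_m$ be the current data with round $\nu$ left fresh, and set
$$\varepsilon_m=\sum_{u\text{ in round }\nu}\big[H(X_u|D_m)-H(X_u|D_{m+K})\big].$$
These numbers are nonnegative, and telescoping gives $\sum_{m\le M}\varepsilon_m\le2LK\ln2$. By exchangeability of the fresh indices, $\varepsilon_m$ bounds every mutual information in the definition of stability. By Markov's inequality, $D_m$ is stable for all but a fraction $O(N^{-1/24})$ of the values of $m$.

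Suppose $D_m$ is stable, and insert round $\nu$ with any shift, one edge at a time. The edge $uv$ lowers the entropy of $X$ by the entropy of $X_u+X_v$ given $D_m$ and the earlier sums of the round. Let $S$ be the set of sockets of those earlier edges. Dropping the earlier sums changes this amount by at most
$$I(X_uX_v;X_S|D_m)\le I(X_u;X_S|D_m)+I(X_v;X_uX_S|D_m)=o(1).$$
By Lemma 8, the whole round lowers the entropy by $LH(x\boxplus y)+o(1)$, whatever its shift. For the unstable values of $m$, the effect of a round is at most $L\ln2$. ∎

### C. The area argument and proof of the theorems

*Proof of Theorem 2.* Reveal all variable bits at the $w$ seed positions of the coupled ring, and let $\tilde h_{n,w}(s)$ be the resulting entropy per edge. Then $|\tilde h_{n,w}-h_{n,w}|\le1/w$.

For an edge $uv$, let $D^{uv}$ be all data except the observation on that edge. The derivative $-\tilde h_{n,w}'(s)$ is the average over edges of
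$$H(X_u+X_v\mid D^{uv})\quad\text{if }s<1,\qquad H(X_u\mid X_u+X_v,D^{uv})\quad\text{if }s>1.$$
In particular it lies in $[0,\ln2]$.

With probability $1-o(1)$, a neighborhood of $uv$ of fixed depth is a tree. The shifts of its other edges are asymptotically independent and uniform. Discard all data outside this tree, which can only increase the two entropies above.

The two sides of the tree give independent channels for $X_u$ and $X_v$. These can be processed into the iterates of (7). Indeed, a message about one end of an edge becomes a message about the other end if we apply the symmetry $U$ whenever the disclosed sum is $1$.

Let $n$, and then the depth, tend to infinity. Lemma 6 gives
$$\limsup_{n}\big(-\tilde h_{n,w}'(s)\big)\le G_s(x_\infty,y_\infty).$$
By Lemma 5, for almost every $s$, the upper limit of the right side as $w\to\infty$ is at most $-\psi'(s)$. Two applications of the reverse Fatou lemma yield, for $s_1<s_2$,
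$$\limsup_w\limsup_n\big[h_{n,w}(s_1)-h_{n,w}(s_2)\big]\le\psi(s_1)-\psi(s_2).\tag{12}$$

By (5), $h_{n,w}(0)=\psi(0)$ and $h_{n,w}(2)=\psi(2)=0$. With Lemma 9, inequality (12) on $[0,1]$ gives $\liminf a_n\ge\psi(1)$. On $[1,2]$ it gives $\limsup a_n\le\psi(1)$. Therefore $la_n\to\phi^*(W)$.

Switching two edges changes $H_\Gamma(X|Q)$ by at most $2\ln2$. By the bounded-differences inequality for random permutations, $H_\Gamma(X|Q)/n$ converges in mean to $\phi^*(W)$ in the configuration model. The probability that this model is simple is bounded away from zero. The same convergence therefore holds for uniform simple graphs. ∎

*Proof of Theorem 1.* (i) Choose $p'>p$ with $\phi^*(W_{p'})=0$, and write $W=W_p$ and $W'=W_{p'}$. Let $Q,Q'$ be the corresponding outputs. Bits that vanish on the whole code are always decoded correctly. Every other bit $X_i$ is uniform. For such a bit, let $z_i$ be the symmetric channel from $X_i$ to the $W$-outputs at all other positions.

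Replace $W$ by $W'$ at one position after another. At step $i$, the other outputs form a channel $\tilde z_i\preceq z_i$. By (11) and (4),
$$H_\Gamma(X|Q')-H_\Gamma(X|Q)=\sum_iE(W'-W,\tilde z_i)\ge\sum_i\big[H(W'\circledast z_i)-H(W\circledast z_i)\big].$$
By Theorem 2 the left side has mean $o(n)$, and each term on the right is nonnegative. Inequality (3) and the uniform continuity of $B$ give
$$\mathbb E_\Gamma\sum_i\big[B(W'\circledast z_i)-B(W\circledast z_i)\big]=o(n).$$
The parameter $B$ is multiplicative under $\circledast$, and $B(W')>B(W)$. Hence $\mathbb E_\Gamma\sum_iB(z_i)=o(n)$.

Summing $\Pi_c$ over the codewords with a given value of $c_i$ gives the square-root measurement for the channel $W\circledast z_i$. Bit $i$ is therefore wrong with probability at most $B(z_i)$, and $\mathbb E_\Gamma P_\Gamma^{\rm bit}\to0$.

For $l\ge3$ there is $\delta_0>0$ such that the minimum distance exceeds $\delta_0n$ with probability $1-o(1)$ [1], [2]. On this event $P^{\rm block}_\Gamma\le P^{\rm bit}_\Gamma/\delta_0$, since the decoder returns a codeword.

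(ii) Suppose a decoder has mean bit-error probability $P_n$. Subadditivity, data processing, Fano's inequality and concavity of $h_2$ give $\mathbb E_\Gamma H_\Gamma(X|Q)\le nh_2(P_n)$. For $p>p^*$ we have $\phi^*(W_p)>0$, and Theorem 2 completes the proof. ∎

## V. Path Forward

### A. Asymmetric channels

Let $W(0),W(1)$ be any two finite-dimensional states. Adding a uniformly random known word to the codeword replaces $W$ by the symmetric channel
$$a\mapsto\tfrac12\sum_{a'}|a'\rangle\langle a'|\otimes W(a+a').$$
Both theorems thus apply to random cosets of regular codes on asymmetric channels. We have not treated the linear code itself on such channels.

### B. Evaluating the threshold

Formula (1) involves all fixed points. We have not determined when it suffices to compare the perfect fixed point with the one reached from $\Delta_0$. For noncommuting mixed states, a numerical evaluation would also need a way to compress the iterates with a controlled error in $d$.

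### C. The critical point and efficient decoding

Theorem 1 makes no claim at $p=p^*$ and gives no rate of convergence. Nor does it provide an efficient implementation of the square-root measurement.

## Appendix A. Proof of Lemma 7

(a) Put $R_\lambda=\rho(\rho+\lambda)^{-1}$. For $|\xi|<1$, the derivative of $D(\rho+\xi\tau\|\rho)$ is $\operatorname{tr}\tau(\ln(\rho+\xi\tau)-\ln\rho)$. Insert the resolvent integral for the logarithm, expand the resolvent, and integrate in $\xi$. This gives
$$D(\rho+\xi\tau\|\rho)=\sum_{k\ge2}\frac{(-\xi)^k}{k}\int_0^\infty\operatorname{tr}(R_\lambda T)^k\,d\lambda .$$
By Hölder's inequality, the integral has modulus at most $\int_0^\infty\operatorname{tr}R_\lambda^k\,d\lambda=1/(k-1)$. The identity therefore extends to $\xi=\pm1$. The average of these two cases is $\ln2-H(x)$.

For $q>0$, Mellin inversion gives
$$\frac q{1+q}=\int_{\mathbb R}\frac{q^{1/k+it}}{2\sin\pi(1/k+it)}\,dt .$$
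Fourier inversion in $\ln\lambda$ then gives, for positive $q_1,\dots,q_k$,
$$\int_0^\infty\prod_{j}\frac{q_j}{q_j+\lambda}\,d\lambda=\int\prod_jq_j^{z_j}\,\mu_k(dz).$$
Expanding the trace in an eigenbasis of $\rho$ proves (10).

(b) By (9), (10) and dominated convergence, condition 1 implies condition 2 and the last assertion.

Assume condition 2. The moments are holomorphic and bounded by $1$ on $\{\operatorname{Re}z_j>0,\ \sum_jz_j=1\}$, so they are equicontinuous on $Z_k$. Every subsequence thus has a further subsequence along which $m_z(x_n)-m_z(x_n')$ converges, for all even $k$, to a bounded continuous function $d_z$. We must show that $d_z=0$.

By (9) and (10), every nonsingular $b$ satisfies
$$\sum_{k\ \rm even}\frac1k\int d_z\,m_z(b)\,\mu_k(dz)=0 .$$
Multiply the operator $T$ of $b$ by $\xi\in[0,1]$. The left side becomes a power series in $\xi$, so each term vanishes separately.

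Fix $k$. On $\mathbb C^k$, with indices modulo $k$, take a positive diagonal state $\beta$ and
$$S=\sum_j\big(c_j|j\rangle\langle j+1|+\bar c_j|j+1\rangle\langle j|\big),$$
where the $c_j$ are small complex numbers. The states $\beta\pm\beta^{1/2}S\beta^{1/2}$ form a nonsingular channel $b$, with symmetry $U=\operatorname{diag}((-1)^j)$.

The moment $m_z(b)$ is a polynomial in the $c_j$ and $\bar c_j$. Its coefficient of $c_1\cdots c_k$ is $\sum_a\prod_j\beta_{j+a}^{z_j}$. Both $d_z$ and $\mu_k$ are invariant under cyclic shifts of $z$. Hence
$$\int d_z\prod_j\beta_j^{z_j}\,\mu_k(dz)=0 .$$
The ratios $\beta_j/\beta_k$ are arbitrary, so the Fourier transform of $d_z\,\mu_k(dz)$ vanishes. The density of $\mu_k$ has no zeros. Therefore $d_z=0$. ∎

## Appendix B. Proof of Lemma 8

It is enough to treat an arbitrary sequence of stable systems and sockets $u,v$. All limits are taken as $n\to\infty$, with the other parameters fixed.

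**Step 1: smoothing.** For a state $\rho$, put
$$\langle A\rangle=\operatorname{tr}\rho A,\qquad \|A\|_\rho=\|\rho^{1/2}A\rho^{1/2}\|_1,\qquad\mathcal M^\zeta A=\rho^\zeta A\rho^{-\zeta}.$$
For $f\in L^1(\mathbb R)$, put $A[f]=\int f(t)\,\mathcal M^{it}A\,dt$. Then $\|A[f]\|\le\|f\|_1\|A\|$. Operators on the support of $\rho$ are extended by zero.

For a channel $(\rho,\tau,T)$ and $\lambda>0$, define
$$Y_\lambda=(\mathcal M^{-1/2}+\lambda\mathcal M^{1/2})^{-1}T=T[g_\lambda],\qquad g_\lambda(t)=\frac{\lambda^{it-1/2}}{2\cosh\pi t}.$$
Then
$$Y_\lambda\rho+\lambda\rho Y_\lambda=\tau,\qquad\|Y_\lambda\|\le\tfrac12\lambda^{-1/2}.\tag{13}$$
We will use the following consequence of the Hahn–Banach theorem and Fourier uniqueness.

(∗) If $g\in L^1$ is nonzero almost everywhere, the functions $\lambda^{it}g(t)$, $\lambda>0$, span a dense subspace of $L^1$.

Let $\gamma_\varepsilon$ be the centered Gaussian density of variance $\varepsilon$. Put $\eta(\varepsilon)=2\|g_1-g_1*\gamma_\varepsilon\|_1$, which tends to $0$ with $\varepsilon$. Smoothing (13) at $\lambda=1$ gives
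$$\|T-T[\gamma_\varepsilon]\|_\rho\le\eta(\varepsilon).\tag{14}$$
The three-lines theorem for Schatten norms (see [25]) gives $\|\rho^{1/2k}A\rho^{1/2k}\|_k\le\|A\|^{1-1/k}\|A\|_\rho^{1/k}$. By Hölder's inequality, any two contractions $A,A'$ therefore satisfy
$$|m_z(\rho,A)-m_z(\rho,A')|\le2k\,\|A-A'\|_\rho^{1/k}.\tag{15}$$

Let $\mathcal G$ be the linear span of the complex translates of the $\gamma_\varepsilon$. It is dense in $L^1$. For $f\in\mathcal G$ we have $\mathcal M^\zeta T[f]=T[f(\cdot+i\zeta)]$, so these operators are bounded independently of the channel.

With $\zeta_j=z_1+\dots+z_j$, we can write
$$m_z(\rho,A)=\langle P_z(A)\rangle,\qquad P_z(A)=(\mathcal M^{\zeta_1}A)\cdots(\mathcal M^{\zeta_k}A).$$
Thus $P_z(T[\gamma_\varepsilon])$ is a fixed product of operators $T[f]$ with $f\in\mathcal G$. Expanding the $k$ smoothing integrals also gives
$$m_z(\rho,T[\gamma_\varepsilon])=\mathbb E\,m_{z'}(\rho,T),\qquad z_j'=z_j+i(\xi_j-\xi_{j-1}),\tag{16}$$
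where $\xi_1,\dots,\xi_k$ are independent with density $\gamma_\varepsilon$, and $\xi_0=\xi_k$.

**Step 2: transfer of moments.** Consider two sequences of channels, $x=(\rho,\tau,T)$ and $x'=(\rho',\tau',T')$. Suppose the output space of $x$ is a tensor factor of that of $x'$, and identify $A$ with $A\otimes1$. Consider the condition
$$\|Y_\lambda\rho'+\lambda\rho'Y_\lambda-\tau'\|_1\to0\quad\text{for all }\lambda>0,\tag{17}$$
where $Y_\lambda$ is built from $x$. We prove two claims.

*(a) If $x$ is a marginal of $x'$ and $H(x)-H(x')\to0$, then (17) holds.*

*(b) If (17) holds, then $m_z(\rho',T'[\gamma_\varepsilon])-\operatorname{tr}\rho'P_z(T[\gamma_\varepsilon])\to0$.* Here $T'[\gamma_\varepsilon]$ is formed with $\rho'$, and $P_z(T[\gamma_\varepsilon])$ is formed with $\rho$.

Write $q'(A)=\operatorname{tr}\rho'A^*A+\lambda\operatorname{tr}\rho'AA^*$. By (13), $Y_\lambda'$ maximizes
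$$J'(A)=2\operatorname{Re}\operatorname{tr}A^*\tau'-q'(A).$$
Likewise $Y_\lambda$ maximizes the corresponding functional $J$ of $x$.

For (a), we have $J'(Y_\lambda)=J(Y_\lambda)$, and so
$$q'(Y_\lambda-Y_\lambda')=\max J'-\max J .$$
By (3), some map $\mathcal R$ takes the states of $x$ to within $o(1)$ of those of $x'$. The Kadison–Schwarz inequality and the norm bound in (13) give $J(\mathcal R^\dagger Y_\lambda')\ge J'(Y_\lambda')-o(1)$. Hence $q'(Y_\lambda-Y_\lambda')\to0$. Now (17) follows from (13) for $x'$ and the Cauchy–Schwarz inequality.

For (b), the identity
$$q'(Y_\lambda-Y'_\lambda)=\operatorname{tr}(Y_\lambda-Y_\lambda')^*(Y_\lambda\rho'+\lambda\rho'Y_\lambda-\tau')$$
shows that the left side tends to zero. By (∗), $\|(T[f]-T'[f])\rho'^{1/2}\|_2\to0$ for every $f\in L^1$.

Take $A_j=T[f_j]$ and $A_j'=T'[f_j]$ with $f_j\in\mathcal G$. The difference $(A_1\cdots A_k-A_1'\cdots A_k')\rho'^{1/2}$ is a sum of terms
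$$A_1\cdots A_{j-1}(A_j-A_j')A_{j+1}'\cdots A_k'\,\rho'^{1/2}.$$
Moving $\rho'^{1/2}$ to the left through the primed factors replaces them by other uniformly bounded operators. Each term thus tends to zero in Hilbert–Schmidt norm. This proves (b).

**Step 3: asymptotic commutation.** From now on $\rho$ is the state of $D$. The bits $X_u,X_v$ are independent and uniform. Given their values $a,a'$, write the state of $D$ as
$$\rho+(-1)^a\tau_u+(-1)^{a'}\tau_v+(-1)^{a+a'}\tau_{uv}.$$
The corresponding operators $T_u,T_v,T_{uv}$ describe the channels $x$, $y$ and $X_u+X_v\mapsto D$. Let $Y_\lambda=T_u[g_\lambda]$.

By stability, Step 2(a) applies to the channel $X_u\mapsto(D,X_v)$. It gives
$$\|Y_\lambda\tau_v+\lambda\tau_vY_\lambda-\tau_{uv}\|_1\to0.\tag{18}$$
Equivalently,
$$\big\|T_vT_u+[(1+\lambda\mathcal M)^{-1}T_u,\;T_v]-T_{uv}\big\|_\rho\to0 .$$
Subtract this relation at $2\lambda$ from the one at $\lambda$. We have
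$$(1+\lambda\mathcal M)^{-1}T_u-(1+2\lambda\mathcal M)^{-1}T_u=T_u[\lambda^{it}g],$$
where $g$ has Fourier transform $(1+e^\omega)^{-1}-(1+2e^\omega)^{-1}$. The function $g$ is integrable, real analytic and not identically zero. By (∗),
$$\|[T_u[f],T_v]\|_\rho\to0\qquad\text{for all }f\in L^1.\tag{19}$$
The norm $\|\cdot\|_\rho$ is invariant under $\mathcal M^{it}$. By dominated convergence, (19) remains true with $T_v[f']$ in place of $T_v$, for any $f'\in L^1$.

Let $\mathcal A_u$ consist of the fixed noncommutative polynomials in the operators $T_u[f]$, $f\in\mathcal G$. Define $\mathcal A_v$ in the same way. For any operators $C_1,C_2,Z$ on the support of $\rho$,
$$|\langle C_1ZC_2\rangle|\le\|\mathcal M^{1/2}C_1\|\,\|\mathcal M^{-1/2}C_2\|\,\|Z\|_\rho .$$
Consequently, *inside the expectation of a fixed product, factors from $\mathcal A_u$ and $\mathcal A_v$ can be interchanged at a cost $o(1)$.* Approximating $g_\lambda$ in $L^1$ by elements of $\mathcal G$, we also get, for $F\in\mathcal A_v$ and $Z=[Y_\lambda,F]$,
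$$\langle Z^*Z\rangle+\langle ZZ^*\rangle\to0.\tag{20}$$

Next we approximate $T_{uv}$ by a product. Put $A=T_u[\gamma_\varepsilon]$. Replacing $Y_1$ by $Y_1[\gamma_\varepsilon]$ in (18) costs at most $\eta(\varepsilon)$, and
$$Y_1[\gamma_\varepsilon]\tau_v+\tau_vY_1[\gamma_\varepsilon]=\rho^{1/2}\big(T_vA+[(1+\mathcal M)^{-1}A,T_v]\big)\rho^{1/2}.$$
Here $(1+\mathcal M)^{-1}A=T_u[f]$ for a Schwartz function $f$, so the commutator is negligible by (19).

For $A'=T_v[\gamma_{\varepsilon'}]$, inequality (14) gives $\|(T_v-A')A\|_\rho\le\eta(\varepsilon')\|\mathcal M^{-1/2}A\|$. We can thus choose $\varepsilon'\le\varepsilon$, independently of $n$, such that
$$\limsup_n\|T_{uv}-A'A\|_\rho\le2\eta(\varepsilon).\tag{21}$$

**Step 4: concentration of the spectrum.** Fix a nonsingular channel $b$. Take distinct fresh sockets $u_1,\dots,u_K$ in the class of $u$. Send their bits over $b$, and call the outputs $O_1,\dots,O_K$. Let $\omega$ be the state of either $D$ or $(D,O_1,\dots,O_K)$, and let $S$ denote the von Neumann entropy. We claim that every Hermitian $F$ with $\frac12\le F\le1$ satisfies
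$$S\Big(\frac{F\omega F}{\operatorname{tr}F\omega F}\Big)=S(\omega)+O(\sqrt N).\tag{22}$$

We first show that $\ln\omega$ has variance $O(N)$ in the state $\omega$. Condition on the orderings. The classical observations are linear in $X$, so they are uniform on their range. Given their value, the quantum outputs are in a state unitarily equivalent to $\bar\omega$, the average output state over the kernel of the observations.

The state $\bar\omega$ commutes with the symmetry of every word in this kernel. Hence $\ln\bar\omega$ has the same distribution in the state $\bar\omega$ as in the product state $\omega_0$ produced by $X=0$.

Let $\kappa>0$ be a lower bound for the eigenvalues of the states of $W$ and $b$. For each output site $i$,
$$\kappa\,1_i\otimes\operatorname{tr}_i\bar\omega\le\bar\omega\le1_i\otimes\operatorname{tr}_i\bar\omega .$$
The logarithm is operator monotone. So $\ln\bar\omega$ is within $\ln(1/\kappa)$, in operator norm, of an operator acting trivially on site $i$.

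For the inner product $\operatorname{tr}\omega_0A^*A'$, the orthogonal projections $E_i$ onto the operators acting trivially on site $i$ commute. Their product is the projection onto the scalars. The conditional variance is therefore at most $\sum_i\|(1-E_i)\ln\bar\omega\|^2=O(N)$, with the norm taken in this inner product.

The conditional mean of $-\ln\omega$ is a constant minus the conditional entropy of $X$ for the given orderings. A transposition in one ordering affects at most two observations, and each observation depends on $X$ through one bit. The conditional mean thus changes by at most $2\ln2$. By bounded differences for permutations, its variance is also $O(N)$.

Now let $p_j$ and $p_j'$ be the ordered eigenvalues of $\omega$ and of the normalized $F\omega F$. The operator $F\omega F$ has the same spectrum as $\omega^{1/2}F^2\omega^{1/2}$, which lies between $\omega/4$ and $\omega$. Hence $p_j/4\le p_j'\le4p_j$. The two entropies in (22) differ by at most
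$$\ln4+4\sum_jp_j\,|\ln p_j+S(\omega)|=O(\sqrt N).$$

**Step 5: asymptotic independence.** Fix a Hermitian $F\in\mathcal A_v$ with $\frac12\le F\le1$. Let $x_j$ be the channel
$$X_{u_j}\mapsto(D,O_1,\dots,O_{j-1}).$$
Let $x_j^F$ have the states $Fx_j(a)F/\langle F^2\rangle$. The operator $F$ is block diagonal in the orderings. Flipping a variable node leaves $\rho$ and $\tau_v$ unchanged, and hence also $F$. So $x_j^F$ is a normalized symmetric channel. By exchangeability we may identify $u_j$ with $u$ when studying it. Write $x^F=x_1^F$.

By stability and Step 2(a), condition (17) holds for $x'=x_j$, along any sequence $j=j_n\le K$. It also holds for $x'=x_j^F$. Indeed, conjugating (17) by $F$ produces only two commutator terms, and their trace norms vanish by (20).

Step 2(b) now shows that, uniformly in $j$, the smoothed moments of $x_j$ and $x_j^F$ are respectively
$$\langle P_z(A)\rangle+o(1)\qquad\text{and}\qquad\frac{\langle FP_z(A)F\rangle}{\langle F^2\rangle}+o(1),\qquad A=T_u[\gamma_\varepsilon].\tag{23}$$
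The leading terms do not depend on $j$. Letting $\varepsilon\to0$ and using (14), (15) and Lemma 7, we get, uniformly in $j$,
$$H(x_j\boxplus b)=H(x\boxplus b)+o(1),\qquad H(x_j^F\boxplus b)=H(x^F\boxplus b)+o(1).\tag{24}$$

Let $\beta$ be the average state of $b$. The mutual information between $O_j$ and $(D,O_1,\dots,O_{j-1})$ equals $\ln2-H(x_j\boxplus b)$. The chain rule gives
$$S(D,O_1,\dots,O_K)-S(D)=\sum_{j=1}^K\big[S(\beta)-\ln2+H(x_j\boxplus b)\big].$$
The same identity holds with $x_j^F$ for the states conjugated by $F$ and normalized. Subtract the two identities and divide by $K$. By (22), (24) and $\sqrt N/K\to0$,
$$H(x\boxplus b)-H(x^F\boxplus b)\to0 .$$

Neither $x$ nor $x^F$ depends on $b$, and $b$ was an arbitrary nonsingular channel. By Lemma 7(b), the moments of $x$ and $x^F$ agree asymptotically. By (16), so do their smoothed moments, for each fixed $\varepsilon$. Combining this with (23) and the interchange rule of Step 3,
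$$\langle F^2P_z(A)\rangle-\langle F^2\rangle\langle P_z(A)\rangle\to0 .$$
For a Hermitian $\Lambda\in\mathcal A_v$, apply this to $F=\frac34\pm c\Lambda$ with a small constant $c>0$, and subtract. By linearity,
$$\langle\Lambda P_z(A)\rangle-\langle\Lambda\rangle\langle P_z(A)\rangle\to0\qquad\text{for every }\Lambda\in\mathcal A_v.\tag{25}$$

**Step 6: conclusion.** Take $A,A'$ as in (21). The interchange rule and (25) give
$$m_z(\rho,A'A)=\langle P_z(A')P_z(A)\rangle+o(1)=m_z(\rho,A')\,m_z(\rho,A)+o(1).$$
Use (14), (15) and (21), and let $\varepsilon\to0$ after $n\to\infty$. For every even $k$ and $z\in Z_k$, we obtain
$$m_z(\rho,T_{uv})-m_z(x)\,m_z(y)\to0 .$$
By (9), the channel $X_u+X_v\mapsto D$ has asymptotically the same moments as $x\boxplus y$. By Lemma 7(b), their entropies differ by $o(1)$. ∎
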